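\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\bar{\mathbb{M}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Information Freshness in Multi-AP WLANs: A Ratio of 2.27 for All Frame Lengths and the Optimal Oracle Ratio for Bounded Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a WLAN with several access points (APs), the set of nodes that transmit together determines how long the transmission takes. Rajagopalan, Ni and Tripathi formulated weighted Age of Information (AoI) minimization for such networks, with reliable channels and synchronous frames. Their optimality ratio for Max-Weight scheduling depends on the instance and can be arbitrarily large. In the same model, we prove that the optimal stationary randomized policy and a Max-Weight policy with a linear Lyapunov function are within a factor $2.27$ of the optimal AoI, for all weights and frame lengths. We then characterize the best ratio available through max-weight and frame-length queries when frames last at most $D$ slots. It is a constant $\rho_D$ given by a variational formula. For fixed $D$ and $\epsilon$, a periodic Max-Weight policy attains $\rho_D+\epsilon$ with oracle-polynomial preprocessing, on every horizon longer than a constant. Beating $\rho_D-\epsilon$ on such a horizon takes exponentially many queries in the number of nodes. We show that $\rho_D<2.164$ always and that $\rho_D>2.02$ for large $D$. Hence, in this query model, the classical factor two for unit frames does not extend to action-dependent frames.
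\end{abstract}

\section{Introduction}

A controller that coordinates several APs must decide how many nodes to activate at once. A larger set delivers more updates, but interference slows the transmissions, and every node ages while the controller waits. The Age of Information (AoI), which is the time since the newest delivered update was generated, accounts for both effects.

Rajagopalan, Ni and Tripathi \cite{rnt} modeled this tradeoff by giving each activation set $S$ a frame length $\Delta(S)$. Their main theorem \cite[Thm.~4]{rnt} bounds the ratio between the AoI of a Max-Weight policy and a throughput-based lower bound $L_B$ by
\begin{equation}\label{eq:old}
\Big(2+\frac{\Psi_{LB}}{L_B}\Big)\Big(\sqrt{2\bar\Delta_{SR}}+\frac{\Psi_{MW}}{L_B}\Big).
\end{equation}
Here $\bar\Delta_{SR}$ is a mean frame length, and $\Psi_{LB}$ and $\Psi_{MW}$ involve second moments of frame lengths. The first factor is their ratio for the optimal stationary randomized policy. Expression \eqref{eq:old} is at least $2\sqrt2$, and it lies between $4.5$ and $5.2$ on their test layouts. Over all networks it is unbounded, as Section~\ref{sec:lb} shows.

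This paper asks for \textbf{the best ratio that holds for every network}. We measure ratios against the optimal AoI $J^*$, because no policy has a bounded ratio against $L_B$.

\textbf{Related Work:} With unit frames and general activation sets, stationary randomized policies are within a factor two of optimal. This was shown by Cohen et al.\ \cite{cohen} for probe scheduling and by Talak, Karaman and Modiano \cite{talak} for AoI. Unequal transmission times have mainly been studied with one transmitter at a time. Kenyon and Schabanel \cite{ks} gave a $3$-approximation for the related data broadcast problem, where they also noted the weakness of frequency-based lower bounds. Saurav \cite{saurav} obtained ratio $3$ in a multi-source queue. Zhao, Tripathi and Kadota \cite{zhao} obtained a ratio below $3$ when long updates can be interleaved. Apart from \cite{rnt}, we know of no guarantee for general activation sets with set-dependent durations.

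Several of our tools have earlier sources. Kadota and Modiano \cite{km} compared Max-Weight with a randomized policy through a linear Lyapunov function, and the drift-plus-penalty ratio is due to Neely \cite{neely}. Discarding an intermediate scale to shorten a schedule follows the approximation scheme of Kenyon, Schabanel and Young \cite{ksy}. Turning a gap instance into an oracle lower bound is familiar from submodular optimization \cite{vondrak}, and the contrast between disjoint and independent coverage underlies the hardness of min-sum set cover \cite{flt}. Our \textbf{main contributions} are as follows.
\begin{itemize}
\item \textbf{Stationary Randomized Policies:} The optimal such policy has AoI at most $2.27J^*$ on every network. No constant below $2.16$ is valid for this class (Theorem~\ref{thm:sr}).
\item \textbf{Max-Weight Policy:} A linear Max-Weight rule also has AoI at most $2.27J^*$. Against $L_B$, its guarantee is \eqref{eq:old} with the second factor removed (Theorem~\ref{thm:mw}).
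\item \textbf{Optimal Ratio:} For frames of at most $D$ slots, with $D$ fixed, a periodic Max-Weight policy attains ratio $\rho_D+\epsilon$ in oracle-polynomial time (Theorem~\ref{thm:pmw}). No scheduler that sees the network only through subexponentially many queries beats $\rho_D-\epsilon$ over a long finite horizon (Theorem~\ref{thm:hard}).
\item \textbf{Cost of Variable Frames:} For large $D$ we have $2.02<\rho_D<2.164$ (Theorem~\ref{thm:value}). We do not obtain a closed form for $\rho_D$.
\end{itemize}

Section~\ref{sec:model} states the model, and Section~\ref{sec:lb} develops a new lower bound. Section~\ref{sec:sr} treats stationary randomized policies. Section~\ref{sec:mw} treats Max-Weight policies and their limits. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

We use the frame-based model of \cite{rnt}, with $N$ nodes, $K$ APs and reliable channels.

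\subsection{Transmission Times}
Let $\mathcal I$ be the family of allowed activation sets. Each contains at most one node per AP, and every node belongs to some allowed set. A set $S\in\mathcal I$ occupies a frame of $\Delta(S)\in\{1,\dots,D\}$ slots. The controller may idle, so $\Delta(\emptyset)=1$. For a forbidden set, as under binary interference, we write $\Delta(S)=\infty$. We assume nothing else about $\Delta$.

\subsection{Age of Information}
Frame $b$ starts at time $t_b$, activates $S_b$, and delivers all its updates at $t_{b+1}=t_b+\Delta(S_b)$. Ages grow by one per slot inside a frame, and
\begin{equation}\label{eq:age}
A_i(t_{b+1})=\Delta(S_b)+A_i(t_b)\one\{i\notin S_b\}.
\end{equation}
We take $A_i(0)=0$. The weights $w_i$ are positive rationals. Scaling them changes no ratio, so we assume $\sum_iw_i=1$, except in examples. A frame of length $\ell$ that starts with ages $A_i$ then costs $\ell\sum_iw_iA_i+\binom\ell2$.

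\subsection{Optimization Problem}
For a causal policy $\pi$, let
\begin{equation}
J_T^\pi=\frac1T\sum_{t=0}^{T-1}\sum_{i=1}^Nw_i\E[A_i(t)],\qquad J^\pi=\limsup_{T\to\infty}J_T^\pi .
\end{equation}
The optimum is $J^*=\inf_\pi J^\pi$. Serving the nodes in turn gives $J^*\le2ND$.

Since $\mathcal I$ can be exponentially large, our computational statements use an oracle. The scheduler knows $N$, $D$, the weights and the AP association, and it may ask two kinds of query.
\begin{itemize}
\item A \emph{max-weight query} $(v,\ell)$, with $v\ge0$ and $1\le\ell\le D$, returns an arbitrary maximizer of $v(S)=\sum_{i\in S}v_i$ subject to $\Delta(S)\le\ell$.
\item A \emph{length query} $S$ returns $\Delta(S)$.
\end{itemize}
The policy of \cite{rnt} fits this model. It can be run by querying $v_i=w_i(2A_i+A_i^2/\ell)$ for each $\ell$ and keeping the best answer. By \emph{input size} we mean $N$ plus the encoding length of the weights.

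\section{Lower Bound}\label{sec:lb}

The bound $L_B$ of \cite{rnt} is the minimum of $\sum_iw_i(\frac1{2q_i}-\frac12)$ over achievable throughputs $q_i$. It ignores the delay that a long frame imposes on other nodes.

To see the effect, take one AP and two nodes, with frame lengths $1$ and $D$ and weights $1$ and $1/D$. Splitting time equally shows that $L_B\le2$. If node 2 receives a fraction $p$ of the time, the two average ages are at least $pD/2$ and $D/(2p)$. Hence
\[
J^*\ge\min_{p>0}\Big(\frac{pD}2+\frac1{2p}\Big)=\sqrt D ,
\]
and $J^*/L_B$ is unbounded. We therefore use a relaxation that remembers the order of the frame lengths.

\textbf{Fractional Frames and Cycles:} A \emph{fractional frame} is a pair $(\ell,y)$ with $\ell\in\{1,\dots,D\}$ and a rational vector $y\in[0,1]^N$. We call $y_i$ the \emph{mass} of node $i$ and view it as a delivery probability. The frame is \emph{feasible} if $y$ belongs to
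\[
\mathcal P_\ell=\operatorname{conv}\{\one_{S'}: S'\subseteq S,\ \Delta(S)\le\ell\}.
\]
A \emph{cycle} $C$ is a sequence $(\ell_b,y_b)_{b\in\mathbb Z}$ with some period $n$. Its duration is $T_C=\sum_{b=1}^n\ell_b$. Its throughputs $q_i(C)=\sum_{b=1}^ny_{b,i}/T_C$ are required to be positive. A cycle is feasible if all its frames are.

Let $\phi_i(a,b)$ be the probability that node $i$ has no delivery in the frames strictly between $a$ and $b$. Unrolling \eqref{eq:age}, its average age is
\begin{equation}\label{eq:pair}
\frac1{T_C}\sum_{b=1}^n\Big[\binom{\ell_b}2+\sum_{a<b}\ell_a\ell_b\,\phi_i(a,b)\Big].
\end{equation}
We denote this quantity by $F_i(C)$ and $R_i(C)$, respectively, when
\[
\phi_i(a,b)=\prod_{a<c<b}(1-y_{c,i})\quad\text{and}\quad\Big(1-\sum_{a<c<b}y_{c,i}\Big)_+ .
\]
We set $F=\sum_iw_iF_i$ and $R=\sum_iw_iR_i$.

The cost $F$ arises from independent deliveries. The cost $R$ arises from \emph{systematic sampling} \cite{madow}: add one uniform number in $[0,1)$ to the running total of the node's mass, and deliver whenever the integer part increases. The resulting pattern is periodic because the masses are rational. Clearly $R_i\le F_i$. For a periodic schedule, where $y_b=\one_{S_b}$, both equal the true average age.

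For a finite set $\mathcal A$ of fractional frames that gives positive mass to every node, let $F^*(\mathcal A)$ be the infimum of $F$ over cycles with frames in $\mathcal A$.

\begin{lemma}\label{lem:close}
Let $f_T$ be the least expected weighted age, averaged over the first $T$ slots, of a fixed sequence of frames from $\mathcal A$, with zero initial ages and independent deliveries. Then $\liminf_Tf_T\ge F^*(\mathcal A)$. In particular, $J^*$ is the infimum of the AoI over periodic schedules.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:close}.
\end{proof}

The next lemma shortens a cycle to a period that depends on neither $N$ nor the weights.

\begin{lemma}\label{lem:fold}
For all $m$, $D$ and $\epsilon\in(0,1]$ there is a computable $n_0(m,D,\epsilon)$ with the following property. Let the frames of a cycle $C$ be colored with at most $m$ colors, so that frames of one color have equal length.
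\begin{enumerate}
\item There is a cycle $C'$ of period at most $n_0$ with $R(C')\le(1+\epsilon)R(C)$. Each of its frames is a convex combination of frames of $C$ of one color.
\item If frames of one color are identical, the same statement holds with $F$ in place of $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fold}.
\end{proof}

\begin{theorem}\label{thm:lb}
Fix $D$ and $\epsilon\in(0,1]$. In oracle time polynomial in the input size, one can find a feasible cycle $C$, of period at most a constant $n_1(D,\epsilon)$, such that
\[
J^*\ge R(C)/(1+\epsilon).
\]
\end{theorem}
\begin{proof}
Take a periodic schedule with AoI at most $(1+\epsilon/3)J^*$ and color its frames by length. Lemma~\ref{lem:fold} shows that a suitable $C$ exists with $n_1=n_0(D,D,\epsilon/3)$. It satisfies $w_iR_i\le4ND$, and $R_i\ge1/(2q_i)$ by \eqref{eq:basic} in Appendix~\ref{app:fold}. Therefore
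\begin{equation}\label{eq:floor}
\sum_{b=1}^ny_{b,i}\ge\frac{w_i}{8ND}\quad\text{for all }i.
\end{equation}

Enumerate all length sequences of period at most $n_1$. For each, minimize $R$ subject to \eqref{eq:floor} and $y_b\in\mathcal P_{\ell_b}$. On this domain, terms with $b-a>n(8ND/w_i+1)$ vanish. So $R$ is a maximum of finitely many affine functions, one for each choice of where the inner sums in \eqref{eq:pair} stop. Their coefficients are sums of arithmetic progressions and have polynomial size. An active function can be found by binary search.

One query optimizes a linear function over $\mathcal P_\ell$. Optimization and separation are polynomially equivalent for rational polyhedra of polynomial vertex or facet complexity \cite[Thm.~6.4.9]{gls}. Hence each of these linear programs can be solved in polynomial time.
\end{proof}

\section{Stationary Randomized Policies}\label{sec:sr}

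A stationary randomized policy draws each frame independently from a distribution $\mu$ on $\mathcal I$. We describe it by its \emph{rate vector} $x_S=\mu_S/\sum_{S'}\mu_{S'}\Delta(S')$. Rate vectors are exactly the vectors $x\ge0$ with $\sum_Sx_S\Delta(S)=1$. With $q_i=\sum_{S\ni i}x_S$, the AoI of the policy is \cite[Thm.~2]{rnt}
\begin{equation}\label{eq:V}
V(x)=\sum_{i=1}^N\frac{w_i}{q_i}+\sum_{S\in\mathcal I}x_S\binom{\Delta(S)}2 .
\end{equation}
Let $V^*=\min_xV(x)$.

\begin{theorem}\label{thm:sr}
Every network satisfies $J^*\le V^*\le2.27\,J^*$. There are single-AP networks with $V^*/J^*\ge2.16-\epsilon$, for every $\epsilon>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sr}.
\end{proof}

Copying the rates of an optimal schedule bounds the two terms of \eqref{eq:V} by $2J^*$ and $J^*$, which gives only $3$. The proof instead raises the rates of short frames. A node served in short frames then gains enough throughput to pay for the second term. A node served in long frames already pays for it in the optimal schedule, because its updates are old on arrival.

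\section{Lyapunov Policy}\label{sec:mw}

Fix a rate vector $x$ with all $q_i>0$, and a family $\mathcal F\subseteq\mathcal I$ that contains its support. Our Max-Weight (MW) policy selects
\begin{equation}\label{eq:mw}
S_b\in\arg\max_{S\in\mathcal F}\Big\{\frac1{\Delta(S)}\sum_{i\in S}\frac{w_i}{q_i}A_i(t_b)-\frac{\Delta(S)}2\Big\}.
\end{equation}
Unlike the quadratic rule of \cite{rnt}, this rule is linear in the ages and uses throughputs computed offline.

\begin{theorem}\label{thm:mw}
Policy \eqref{eq:mw} satisfies $J_T^{MW}\le(1+D/T)V(x)$ for all $T$. If $x$ minimizes $V$, then on every network
\[
J^{MW}\le2.27\,J^*\quad\text{and}\quad J^{MW}\le2L_B+\Psi_{LB}.
\]
\end{theorem}
\begin{proof}
Let $L=\sum_iw_iA_i/q_i$. By \eqref{eq:age}, the cost of frame $S$ plus the change in $L$ is
\[
G(S)=\Delta(S)\sum_iw_i\Big(A_i+\frac1{q_i}\Big)+\binom{\Delta(S)}2-\sum_{i\in S}\frac{w_iA_i}{q_i}.
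\]
In $\sum_Sx_SG(S)$ the age terms cancel, and the sum equals $V(x)$. Rule \eqref{eq:mw} minimizes $G(S)/\Delta(S)$ over $\mathcal F$. Since $\sum_Sx_S\Delta(S)=1$, it follows that $G(S_b)\le V(x)\Delta(S_b)$.

Sum this inequality over the frames that start before $T$. As $L(0)=0$ and $L\ge0$, the total cost is at most $(T+D)V(x)$. The remaining claims follow from Theorem~\ref{thm:sr} and from the bound $V^*\le2L_B+\Psi_{LB}$ of \cite[Thm.~3]{rnt}.
\end{proof}

The freedom to restrict $\mathcal F$ moves all combinatorial search offline, with no submodularity assumption.

\begin{corollary}
In oracle time polynomial in $D$, $1/\epsilon$ and the input size, one can find $x$ and $\mathcal F$ with $|\mathcal F|\le N+2$ and $J^{MW}\le(2.27+\epsilon)J^*$. Each decision then takes $O(NK)$ arithmetic operations.
\end{corollary}
\begin{proof}
Let $\mathcal Q$ be the convex hull of the points $(\one_{S'}/\ell,(\ell-1)/2)$ with $S'\subseteq S$ and $\Delta(S)\le\ell\le D$. Linear optimization over $\mathcal Q$ takes $D$ queries. Replacing $(S',\ell)$ by $(S,\Delta(S))$ can only raise the first $N$ coordinates and lower the last. Hence $V^*$ is the minimum of $\sum_iw_i/q_i+r$ over $(q,r)\in\mathcal Q$.

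Since $V^*\le5ND$, we may require $q_i\ge w_i/(5ND)$. Replace $1/q_i$ by the maximum of its tangents on a geometric grid, and solve the resulting linear program as in Theorem~\ref{thm:lb}. The solution can be written in polynomial time as a combination of at most $N+2$ vertices \cite[Thm.~6.5.11]{gls}. For each vertex, the query $(\one_{S'},\ell)$ recovers a set $S$.
\end{proof}

\subsection{Periodic Max-Weight}
The guarantee improves if the frame lengths are planned in advance. Given a feasible cycle $C$, define the periodic coefficients
\[
\lambda_{b,i}=\sum_{c>b}\ell_c\prod_{b<a<c}(1-y_{a,i}).
\]
In frame $b$, the \emph{periodic Max-Weight} (PMW) policy makes one query, with length $\ell_b$ and weights $v_i=w_i\lambda_{b,i}A_i(t_b)$. It activates the answer and then idles until $\ell_b$ slots have passed.

Let $\mathcal A(C)$ consist of the frames of $C$ and the idle frame $(1,0)$. Define
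\begin{equation}\label{eq:rho}
\boxed{\ \rho_D=\sup\frac{F^*(\mathcal A(C))}{R(C)}\ }
\end{equation}
where the supremum is over all $N$, all weights, and all cycles with lengths at most $D$. The definition involves no network. It measures the loss from making deliveries independent when frames may be reordered, repeated or dropped.

\begin{theorem}\label{thm:pmw}
Fix $D$ and $\epsilon>0$. In oracle time polynomial in the input size, one can find a feasible cycle whose PMW policy satisfies
\[
J_T^{PMW}\le(\rho_D+\epsilon)J^*
\]
for every $T$ above a constant that depends only on $D$ and $\epsilon$.
\end{theorem}
\begin{proof}
First consider PMW on any feasible cycle $C'$. Postponing deliveries to the end of the padded frame only increases ages, so we do this in the analysis. Let $L_b=\sum_iw_i\lambda_{b-1,i}A_i(t_b)$. Since $\lambda_{b-1,i}=\ell_b+(1-y_{b,i})\lambda_{b,i}$, the cost of frame $b$ plus $L_{b+1}-L_b$ equals
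\[
\binom{\ell_b}2+\ell_b\sum_iw_i\lambda_{b,i}+\sum_iv_i\big(y_{b,i}-\one\{i\in S_b\}\big).
\]
The last sum is nonpositive because $y_b\in\mathcal P_{\ell_b}$. By \eqref{eq:pair}, the other terms add up to $T_{C'}F(C')$ over a period. Thus $J_T^{PMW}\le(1+T_{C'}/T)F(C')$.

Now compute $C$ by Theorem~\ref{thm:lb} with accuracy $\delta$. Enumerate the cycles with frames in $\mathcal A(C)$ and period at most $n_0(n_1+1,D,\delta)$, and let $C'$ minimize $F$ among them. There are constantly many, all are feasible, and $F$ is evaluated by summing geometric series. By Lemma~\ref{lem:fold},
\[
F(C')\le(1+\delta)F^*(\mathcal A(C))\le(1+\delta)^2\rho_DJ^*.
\]
The duration $T_{C'}$ is bounded in terms of $D$ and $\delta$, and $\rho_D$ is finite by Theorem~\ref{thm:value} below. Taking $\delta$ small completes the proof.
\end{proof}

The preprocessing time grows extremely fast with $D$ and $1/\epsilon$. Theorem~\ref{thm:pmw} serves to locate the limit, while \eqref{eq:mw} is the rule suited to implementation.

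\subsection{Optimality of the Ratio}
In the next theorem, the query count includes preprocessing, and each scheduled frame counts as a length query.

\begin{theorem}\label{thm:hard}
For every $D$ and $\epsilon>0$ there are $\gamma>0$, $T_0$ and infinitely many $N$ with the following property. Let $T\ge T_0$, and consider a randomized scheduler that makes at most $e^{\gamma N}$ queries up to slot $T$. Then some network with $N$ nodes and allowed frames of at most $D$ slots, with some valid oracle, forces
\[
J_T\ge(\rho_D-\epsilon)J^*.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

No complexity assumption is used. A finite horizon is necessary, since a scheduler that runs forever can eventually query every set. The hard networks have a general monotone $\Delta$, and we make no such claim for the geometric SINR example of \cite{rnt}.

\begin{theorem}\label{thm:value}
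For every $D$, we have $\rho_D\le\frac{e+1}{e-1}<2.164$. For all sufficiently large $D$, we have $\rho_D>2.02$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

\section{Conclusion}

AoI scheduling with action-dependent frames admits an absolute optimality ratio, and a simple Max-Weight rule achieves $2.27$. For bounded frames, periodic Max-Weight approaches the best ratio $\rho_D$ available with subexponentially many queries. This ratio exceeds two for large $D$, and $2.27$ is then within $13\%$ of it. It remains open to evaluate $\sup_D\rho_D$ and to attain it with preprocessing polynomial in $D$.

\appendices

\section{Proof of Lemma~\ref{lem:close}}\label{app:close}
Constants in this proof depend on $\mathcal A$ and the weights. Cycling through $\mathcal A$ shows that $f_T=O(1)$. Take a sequence attaining $f_T$ and cut it at the last frame boundary $T'\le T$.

The expected age of node $i$ grows by at most one per slot, and its sum over time is $O(T)$. Hence $\E A_i(T')=O(\sqrt T)$. Let $\tau_i$ be the first delivery time of node $i$, capped at $T'$. Then $\E\binom{\tau_i}2=O(T)$, so $\E\tau_i=O(\sqrt T)$.

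Append $k=\lceil T^{1/4}\rceil$ passes through $\mathcal A$ and repeat the result forever. Let $a_i$ be the stationary expected age at the start of a period. Each pass misses node $i$ with probability at most a constant $r<1$. Therefore
\[
a_i\le O(1)+r^k\big(a_i+O(\sqrt T)\big),
\]
which gives $a_i=O(1)$.

The initial ages add $\sum_iw_ia_i\E\tau_i=O(\sqrt T)$ to the cost of the first $T'$ slots. The appended passes cost $O(k\sqrt T)$. So a period costs at most $Tf_T+O(T^{3/4})$ and lasts at least $T-D$ slots. This gives $F^*(\mathcal A)\le f_T+o(1)$.

For the last claim, take $\mathcal A=\{(\Delta(S),\one_S):S\in\mathcal I\}$. Every sample path of a policy is a sequence from $\mathcal A$, so $J^\pi_T\ge f_T$. \qed

\section{Proof of Lemma~\ref{lem:fold}}\label{app:fold}
Write $(\Phi,\kappa)=(R,\frac12)$ in the first case and $(\Phi,\kappa)=(F,1)$ in the second. Let $\delta=\epsilon/8$.

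\textbf{Basic estimates.} Every cycle satisfies $\Phi_i\ge1$ and
\begin{equation}\label{eq:basic}
\begin{gathered}
F_i\ge R_i\ge\frac1{2q_i},\qquad F_i\ge\frac{1-\max_by_{b,i}}{q_i},\\
\Phi_i\le\frac\kappa{q_i}+3T_C.
\end{gathered}
\end{equation}
To see this, write $\E A_i(t)=\sum_{u\ge0}\Pr(A_i(t)>u)$. The event $A_i(t)>u$ says that no frame contained in $[t-u,t]$ delivers an update from $i$. Averaged over $t$, these frames have mass at most $uq_i$. Jensen's inequality and $1-y\ge e^{-y/(1-y)}$ give
\[
R_i\ge\sum_{u\ge0}(1-uq_i)_+,\qquad F_i\ge\sum_{u\ge0}e^{-uq_i/(1-\max_by_{b,i})},
\]
where the second bound is needed only if $\max_by_{b,i}<1$. Comparison with integrals proves the lower bounds. For every $t$, the mass in the window is at least $(u-2T_C)q_i$. This gives $\Phi_i\le2T_C+1+\kappa/q_i$.

\textbf{Step 1: inserting rounds.} For each color, average its frames over a period. Call the list of these averages the \emph{round}, and let $Y_i\in(0,m]$ be its total mass for node $i$. Put $h=\lceil5m^2D^2/\delta\rceil$. Repeat $C$ so that $h$ divides its period $n$, and insert the round after every $h$th frame, with a uniformly random offset.

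The numerator of \eqref{eq:pair} can only increase if we erase the mass of each round and merge it into the preceding frame. This gives lengths $\ell_b'\le\ell_b+mD\xi_b$, where $\xi_b$ is an indicator with mean $1/h$. Thus
\begin{align*}
\E[\ell_a'\ell_b']&\le\ell_a\ell_b(1+3m^2D^2/h),\\
\E\tbinom{\ell_b'}2&\le\tbinom{\ell_b}2+2m^2D^2/h.
\end{align*}
Each bracket in \eqref{eq:pair} is at least one, and the duration has increased. So some offset gives a cycle $C_1$ with $\Phi(C_1)\le(1+\delta)\Phi(C)$.

A period of $C_1$ has mass at most $(n+n/h)Y_i$ and duration at least $n+n/h$. Hence $q_i(C_1)\le Y_i$ and
\begin{equation}\label{eq:Y}
\Phi_i(C_1)\ge1/(2Y_i).
\end{equation}

A \emph{segment} consists of $h$ frames followed by the round. It lasts at most $G=(h+m)D$ slots. In any cycle made of segments, $\phi_i(a,b)\le e^{-kY_i}$ when $k$ whole segments lie between $a$ and $b$. With $\Gamma=(m+1)G$, we have
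\[
G\sum_{k\ge0}e^{-kY_i}\le G(1+1/Y_i)\le\Gamma/Y_i.
\]
Two facts follow for any such cycle.
\begin{itemize}
\item[(a)] Its cost for node $i$ is at most $2\Gamma/Y_i\le4\Gamma\,\Phi_i(C_1)$.
\item[(b)] The pairs $(a,b)$ on opposite sides of a given segment boundary have $\sum\ell_a\ell_b\phi_i(a,b)\le\Gamma^2/Y_i^2$.
\end{itemize}

\textbf{Step 2: averaging blocks.} Fix an integer $B$. Repeat $C_1$ so that a period splits into blocks of $B$ segments, and let $\bar t\ge B$ be the mean block duration. The blocks have at most $P=m^{hB}$ color patterns. Put $Q=\lceil P(GB)^2/\delta\rceil$.

For each pattern, of relative frequency $f>0$, average its blocks frame by frame and take $\lceil Qf\rceil$ copies of the average. Concatenating all copies gives a cycle $C^B$ made of segments. Its duration is at most $\bar T(B)=(Q+P)GB$, and it lies between $Q\bar t$ and $(1+\delta)Q\bar t$. Its mass for node $i$ is at least $Q\bar t\,q_i(C_1)$. So $q_i(C^B)\ge q_i(C_1)/(1+\delta)$.

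Suppose first that $Y_i\ge2\Gamma^2/(\delta B)$. The terms of \eqref{eq:pair} inside one block total at most $(GB)^2$. For $R$ they are convex in the masses, and for $F$ the averaging changes nothing. Hence the terms inside blocks of $C^B$ total at most $Q\bar t\,\Phi_i(C_1)+P(GB)^2$. Bounding the other terms by (b) and using \eqref{eq:Y},
\[
\Phi_i(C^B)\le\Phi_i(C_1)+\delta+\frac{\Gamma^2}{BY_i^2}\le(1+2\delta)\Phi_i(C_1).
\]

Suppose next that $Y_i\le\delta/(6\bar T(B))$. In the case $\Phi=F$, every frame occurs in the round, so all masses of node $i$ are at most $\delta$. In both cases, \eqref{eq:basic} gives $\kappa/q_i(C_1)\le\Phi_i(C_1)/(1-\delta)$. Therefore
\[
\Phi_i(C^B)\le\frac{(1+\delta)\kappa}{q_i(C_1)}+3\bar T(B)\le(1+4\delta)\Phi_i(C_1).
\]

\textbf{Step 3: choosing $B$.} The remaining nodes have $Y_i$ in the interval
\[
I_B=\big(\delta/(6\bar T(B)),\ 2\Gamma^2/(\delta B)\big).
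\]
Its right endpoint tends to zero as $B$ grows. So we can choose $k=\lceil4\Gamma/\delta\rceil$ values of $B$, depending only on $m$, $D$ and $\delta$, whose intervals are disjoint. For one of them, the nodes with $Y_i\in I_B$ contribute at most $\Phi(C_1)/k$ to $\Phi(C_1)$. By (a), they contribute at most $\delta\Phi(C_1)$ to $\Phi(C^B)$. Thus
\[
\Phi(C^B)\le(1+5\delta)(1+\delta)\Phi(C)\le(1+\epsilon)\Phi(C).
\]
Take $n_0$ to be the largest of the $k$ values $\bar T(B)$. \qed

\section{Proof of Theorem~\ref{thm:sr}}\label{app:sr}
The inequality $J^*\le V^*$ is immediate. By Lemma~\ref{lem:close}, it suffices to compare $V^*$ with a periodic schedule $S_1,\dots,S_n$ that serves every node. Let it have lengths $\ell_b$, duration $T$ and average ages $J_i$. Write $\M[u]=\sum_b\ell_bu_b/T$ for the time average of a quantity attached to frames.

\textbf{Reweighting the frames.} Define
\begin{gather*}
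s_b=\ell_b-\tfrac12,\qquad m=\M[s],\qquad \sigma=m/5,\\
\theta_b=\min\{1,s_b/\sigma\},\qquad p=\M[\theta],\qquad\beta=2p/9,\\
\eta=\frac\beta{1-\beta},\qquad g_b=\big(1+\eta(1-\theta_b)\big)^2 .
\end{gather*}
Then $1\le g_b\le81/49$. By convexity, $g_b\le1+h(1-\theta_b)$, where $h=(1-\beta)^{-2}-1$.

We claim that $h(1-p)\le0.135$. This is equivalent to the nonnegativity of
\begin{multline*}
(1.135-p)(9-2p)^2-81(1-p)\\
=(2p-1)^2(1-p)+\big(32.54p^2-35.86p+9.935\big).
\end{multline*}
The last quadratic has discriminant $-7.2$, which proves the claim.

Put $\zeta=1.135$. Then $\M[g]\le\zeta$. Since $(1-\theta_b)s_b\le(1-\theta_b)\sigma$, we also have $\M[gs]\le m+0.135\sigma=1.027m$. Hence
\begin{equation}\label{eq:c}
c:=\frac{\M[gs]}{2\zeta^2}\le\min\Big\{2\sigma,\ \frac{32}{81}\M[gs]\Big\}.
\end{equation}

Give frame $b$ the rate $g_b/(\zeta T)$, and add idle slots at rate $1-\M[g]/\zeta$. This defines a rate vector $x$. Let $\lambda_i=T/\sum_{b:i\in S_b}g_b$. By \eqref{eq:V},
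\[
V(x)\le\zeta\sum_iw_i(\lambda_i+c).
\]
Since $2\zeta=2.27$, it remains to prove $2J_i-\lambda_i\ge c$ for every node $i$.

\textbf{The inequality for one node.} Write $\lambda=\lambda_i$. For a frame $b$ that serves $i$, let $X_b$ be the time from its end to the next delivery from $i$. Summing over these frames,
\[
TJ_i=\sum\big(\tfrac12X_b^2+s_bX_b\big),\qquad \sum X_b=\lambda\sum g_b=T .
\]
Consequently,
\begin{multline}\label{eq:square}
T(2J_i-\lambda)=\sum\big(X_b-\lambda\sqrt{g_b}\big)^2\\
+2\sum X_b\big(s_b+\lambda\eta(1-\theta_b)\big).
\end{multline}

Let $z=\lambda(1+\eta)$, so that $\lambda\eta=\beta z$ and $\lambda\sqrt{g_b}\le z$. The function $f(u)=(u-z)_+^2/u$ is nondecreasing and convex for $u>0$. Each square in \eqref{eq:square} is at least $X_bf(X_b)$. This in turn is at least $\sum_a\ell_af(s_a)$, summed over the frames $a$ that make up the gap $X_b$. Also $s_b\ge\sigma\theta_b$. Therefore
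\begin{equation}\label{eq:node}
2J_i-\lambda\ge\M[f(s)]+2\min\{\sigma,\beta z\}.
\end{equation}

If $\beta z\ge\sigma$, the right side is at least $2\sigma\ge c$. If $z\le m/3$, Jensen's inequality gives $\M[f(s)]\ge f(m)\ge4m/9\ge c$.

In the remaining case, $z>5\sigma/3$ and the right side of \eqref{eq:node} equals $\M[f(s)+\frac49z\theta]$. For a frame with $\theta_b<1$,
\[
\tfrac49z\theta_b\ge\tfrac{20}{27}s_b\ge\tfrac{32}{49}s_b\ge\tfrac{32}{81}g_bs_b .
\]
A frame with $\theta_b=1$ has $g_b=1$. Expanding $((s_b-z)_+-\frac29s_b)^2\ge0$ gives
\[
f(s_b)+\tfrac49z\ge\tfrac49s_b-\tfrac4{81}s_b=\tfrac{32}{81}g_bs_b .
\]
Averaging and applying \eqref{eq:c} proves $2J_i-\lambda\ge c$.

\textbf{The example.} Take one AP. There are $7k$ fast nodes with frame length $1$ and weight $9/(7k)$ each. There are $k$ slow nodes with frame length $18k$ and weight $16/k^2$ each. Alternate a pass through the fast nodes with one slow node, taking the slow nodes in turn. This has weighted age $\frac{625}2k+O(1)$.

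Suppose a stationary randomized policy spends a fraction $p$ of its time on slow nodes. The total weight, which multiplies the second term of \eqref{eq:V}, is at least $9$. By the Cauchy--Schwarz inequality, the weighted age is at least
\[
9k\Big(\frac7{1-p}+\frac{32}p+9p\Big)-\frac92 .
\]
The bracket is convex, with minimum $75$ at $p=2/3$. So the ratio is at least $675/312.5-o(1)=2.16-o(1)$ as $k\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Choose weights and a cycle $C$ whose ratio in \eqref{eq:rho} exceeds $\rho_D-\epsilon/2$. Let $n$ be its period, call its nodes \emph{types}, and write $F^*=F^*(\mathcal A(C))$. We first build a network in which every schedule costs nearly $F^*$ or more. We then hide in it a schedule of cost about $R(C)$.

Fix a small $\delta>0$. By Lemma~\ref{lem:close}, choose $H\ge D/\delta$ with $f_H\ge F^*-\delta$. Choose an integer $r>H$ and a number $\nu\in(0,1)$ such that every $ry_{b,j}$ is an integer and
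\begin{equation}\label{eq:err}
H^2\Big(\frac H{r-H}+\nu\Big)\le\delta .
\end{equation}

\textbf{The base network.} For each type $j$, create $M$ nodes of weight $w_j/M$, each with its own AP. Label them by tuples $(U_1,\dots,U_n)$ with $U_b\subseteq\{1,\dots,r\}$ and $|U_b|=ry_{b,j}$, using all tuples equally often. This is possible for infinitely many $M$, and $N$ is a fixed multiple of $M$.

Let $Q_{b,k}$ be the set of nodes whose label has $k\in U_b$, and let $d=\lfloor\nu M\rfloor$. For nonempty $S$, define
\[
\Delta_0(S)=\min\{\ell_b:\ |S\setminus Q_{b,k}|\le d\text{ for some }k\},
\]
with $\min\emptyset=\infty$. This function is monotone.

Consider any schedule in this network. Assign to each nonempty frame a pair $(b,k)$ that attains the minimum, and hence a frame of $C$. Assign the idle frame to each empty set.

Take at most $H$ scheduled frames and a uniformly random node of type $j$. Given that the node avoids the earlier sets $Q_{b,k}$ in this list, it lies in the next one with probability at most $ry_{b,j}/(r-H)\le y_{b,j}+H/(r-H)$. Each frame also contains at most $\nu M$ other nodes. So the probability that all these frames miss the node is at least
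\[
\prod(1-y_{b,j})-H\Big(\frac H{r-H}+\nu\Big).
\]

Cut the schedule at frame boundaries into blocks lasting between $H$ and $H+D$ slots. Reset all ages to zero at the start of each block, which can only lower the cost. In the first $H$ slots of a block, the expected age is the time elapsed in the current frame plus a combination of miss probabilities, with coefficients totaling at most $H$. By \eqref{eq:err}, it is at least the age under independent deliveries minus $\delta$. So the block costs at least $H(f_H-\delta)$. For $T\ge T_0=(H+D)/\delta$, every schedule therefore has
\begin{equation}\label{eq:base}
J_T\ge(1-\delta)^2(F^*-2\delta).
\end{equation}

\textbf{The hidden schedule.} Run systematic sampling independently for each node, with the masses of its type. Let $P_c$ be the set of nodes sampled in frame $c$. These sets have period $nr$. For nonempty $S$, define
\[
\Delta(S)=\min\big\{\Delta_0(S),\ \min\{\ell_c:S\subseteq P_c\}\big\}.
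\]
In this network we can schedule the sets $P_c$ in order, padded to lengths $\ell_c$. With deliveries postponed to the ends of frames, the average ages of the nodes are independent and bounded by a constant. Their means are $R_j(C)$. By the law of large numbers, with probability $1-o(1)$ as $M\to\infty$,
\begin{equation}\label{eq:plant}
J^*\le R(C)+\delta .
\end{equation}

\textbf{One query reveals little.} Call a vector $v\ge0$ \emph{revealing} if, for some $c$,
\[
v(P_c)>\max\{v(S):\Delta_0(S)\le\ell_c\}.
\]
We show that a fixed $v$ is revealing with probability $e^{-\Omega(N)}$, uniformly in $v$.

Fix $c$, and let $b\in\{1,\dots,n\}$ be congruent to $c$ modulo $n$. For a node $u$, let $y_u$ be the mass of its type in frame $b$. The indicators $Z_u=\one\{u\in P_c\}$ are independent with means $y_u$. Let $W=\{u:y_u<1\}$. If $W$ is empty, then $Q_{b,1}$ contains all nodes and there is nothing to prove.

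Otherwise $|W|\ge M\ge d$. Let $E$ consist of $d$ nodes of $W$ with the largest $v_u$, and let $\tau=\min_{u\in E}v_u$. Each node $u$ lies in exactly a fraction $y_u$ of the sets $Q_{b,k}$. So for some $k$,
\[
v(Q_{b,k}\cup E)\ge v(E)+\sum_{u\notin E}v_uy_u ,
\]
and this set has $\Delta_0\le\ell_c$. The excess of $v(P_c)$ over its weight is at most
\[
\sum_{u\in W\setminus E}v_u(Z_u-y_u)-\tau\sum_{u\in E}(1-Z_u).
\]

If $\tau=0$, this expression is zero. Otherwise it is a sum of at most $N$ independent terms, each confined to an interval of length $\tau$. Its mean is at most $-\tau d\alpha$, where $\alpha=\min_{u\in W}(1-y_u)>0$ does not depend on $M$. By Hoeffding's inequality, it is positive with probability at most $\exp(-2d^2\alpha^2/N)$. A union bound over the $nr$ values of $c$ gives $\gamma>0$ such that, for large $N$, every fixed $v$ is revealing with probability at most $e^{-2\gamma N}$.

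\textbf{Conclusion.} Fix an oracle for $\Delta_0$. Let the oracle for $\Delta$ give the same answer whenever that answer is valid. The answers to a max-weight query then differ only if its vector is revealing. The answers to a length query $S$ differ only if $S\subseteq P_c$ and $\Delta_0(S)>\ell_c$ for some $c$. By monotonicity of $\Delta_0$, the vector $\one_S$ is then revealing.

Fix the scheduler's random bits and run it on the base network. This gives at most $e^{\gamma N}$ queries, which do not depend on the hidden sets. With probability at least $1-e^{-\gamma N}$, none is revealing. In that event the scheduler behaves identically on $\Delta$, so \eqref{eq:base} applies.

Together with \eqref{eq:plant}, this shows that the expectation of $J_T/J^*$ over the hidden sets is at least
\[
(1-o(1))\frac{(1-\delta)^2(F^*-2\delta)}{R(C)+\delta}.
\]
For small $\delta$ and large $M$, this exceeds $\rho_D-\epsilon$. Some choice of hidden sets gives the required network. \qed

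\section{Proof of Theorem~\ref{thm:value}}\label{app:value}

\textbf{Upper bound.} We show that $F_i(C)\le\frac{e+1}{e-1}R_i(C)$ for every cycle and node. Let $Z_c$ be the delivery indicators of node $i$ under systematic sampling. Over any interval of frames, Jensen's inequality gives
\[
\prod_c(1-y_{c,i})\le e^{-\sum_cy_{c,i}}\le\E\,e^{-\sum_cZ_c}.
\]
Fix an outcome, with deliveries in frames $\dots<b_0<b_1<\cdots$, and sum over a common period. Let
\[
X_k=\sum_{b_{k-1}<b\le b_k}\ell_b,\qquad X_k'=\sum_{b_{k-1}\le b<b_k}\ell_b .
\]
Let $\Omega$ be the numerator of \eqref{eq:pair} for this delivery pattern. Grouping its pairs by their later frame, and then by their earlier frame,
\[
\Omega=\sum_k\Big[\tbinom{X_k}2+\ell_{b_{k-1}}X_k\Big]=\sum_k\Big[\tbinom{X'_k}2+\ell_{b_k}X'_k\Big].
\]
So both $\sum_kX_k^2$ and $\sum_k(X_k')^2$ are at most $2\Omega$.

The pairs with exactly $d\ge1$ deliveries strictly between them have $\sum\ell_a\ell_b=\sum_kX'_kX_{k+d}\le2\Omega$. With the kernel $e^{-\sum_cZ_c}$, the numerator is thus at most
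\[
\Omega\Big(1+2\sum_{d\ge1}e^{-d}\Big)=\frac{e+1}{e-1}\,\Omega .
\]
Dividing by the duration and taking expectations proves the claim.

\textbf{Lower bound.} Take two nodes with weights $1$ and $2/k$. Let $C$ consist of $k$ short frames $(1,(1/k,0))$ followed by one long frame $(2k,(0,1/k))$. Under systematic sampling, the nodes are served every $3k$ and every $3k^2$ slots, respectively. So $R(C)=\frac92k+O(1)$.

Consider any cycle with frames in $\mathcal A(C)$. Replacing idle frames by short frames does not increase $F$. Suppose there are then $sk$ short frames per long frame, where $s>0$. The duration per long frame is $k(s+2)$. By \eqref{eq:basic}, node 2 contributes at least $2(k-1)(s+2)$ to $F$.

For node 1, put $\alpha=-k\ln(1-1/k)$, which tends to $1$. Per long frame, the numerator of \eqref{eq:pair} has four parts:
\begin{itemize}
\item pairs of short frames contribute $sk^2$;
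\item pairs of one short and one long frame contribute $4k^2$;
\item the binomial term contributes $2k^2-k$;
\item pairs of long frames contribute at least $4k^2/(e^{\alpha s}-1)$.
\end{itemize}
For the last part, a long frame and its $d$th long successor are separated by $dsk$ short frames on average. By Jensen's inequality, their mean miss probability is at least $e^{-\alpha sd}$.

It follows that $F\ge(1-o(1))\,k\,\psi(\alpha s)$, uniformly in $s$, where
\begin{align*}
\psi(s)&=\frac{s+6+4/(e^s-1)}{s+2}+2(s+2)\\
&=5+2s+\frac2s+\frac{2\coth(s/2)-4/s}{s+2}.
\end{align*}
The last term is positive. If $s\notin[0.8,1.25]$, then $2s+2/s\ge4.1$ and $\psi(s)\ge9.1$. If $s\in[0.8,1.25]$, the inequality $\coth u\ge1/u+u/3-u^3/45$ gives
\[
\psi(s)\ge9+\frac{s(1-s^2/60)}{3(s+2)}\ge9+\frac{0.8}{8.4}\Big(1-\frac{1.25^2}{60}\Big)>9.092 .
\]
Hence $\rho_{2k}\ge9.092/4.5-o(1)$, which exceeds $2.02$ for large $k$. Since $\rho_D$ is nondecreasing in $D$, the theorem follows. \qed

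\end{document}
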